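\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\Var{{\rm Var}}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf On the anti-concentration function of weighted sums of uniform random variables and the largest slabs of the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A(y)$ be the infimum of $\P(|X|\ge y\sqrt{\Var(X)})$ over all non-zero weighted sums $X$ of independent random variables uniform on $[-1,1]$. We determine $A(y)$ for every $y>0$. It equals $(1-y/\sqrt6)^2$ up to $y_1\approx0.1239$, the Gaussian tail $2\Phi(-y)$ from $y_1$ to $y_2\approx1.4621$, and $(1/2-y^2/6)_+$ afterwards. This is a continuous analogue of the theorem of Hollom and Portier on Rademacher sums, and it extends Ball's cube slicing inequality to slabs of every width. We also show that in every sufficiently large dimension, and for all widths, a central slab of maximal volume in the cube can be taken orthogonal either to the main diagonal or to an explicit vector with two non-zero coordinates. As a consequence of the first result we obtain, at every scale, the sharp dimension-free bound for the concentration function of a sum of independent random variables with bounded densities.
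\end{abstract}

\noindent{\it MSC:} 60E15, 60G50, 52A40.

\noindent{\it Keywords:} Anti-concentration, uniform distribution, slabs of the cube, cube slicing.

\section{Introduction}

Consider a Rademacher sum $S=\sum_{k=1}^na_k\varepsilon_k$, where the $\varepsilon_k$ are independent symmetric signs and $\sum a_k^2=1$. Keller and Klein \cite{KK22} proved Tomaszewski's conjecture $\P(|S|\le1)\ge1/2$. In the opposite direction, Hollom and Portier \cite{HP} proved the bound $\P(|S|\ge1)\ge7/32$ conjectured by Hitczenko and Kwapie\'n \cite{HK}, and they computed $\inf_S\P(|S|\ge y)$ for all $y$.

Hu, Song and Tan \cite{HST} asked for the corresponding anti-concentration function when the signs give way to other familiar laws. They treated a number of parametric families, beginning with the uniform distributions; see also \cite{HHHL}. In the Rademacher problem, however, the infimum runs over weight vectors of arbitrary length. We solve the problem in this form for the uniform distribution. Let $U,U_1,U_2,\dots$ be independent and uniform on $[-1,1]$, and let $\mathcal U$ be the family of all $X=\sum_{k=1}^na_kU_k$ with $n\ge1$ and $\sum a_k^2=1$. We find
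$$
A(y)=\inf_{X\in\mathcal U}\P\left(|X|\ge y\sqrt{\Var(X)}\right)\quad\text{for all }y>0.
$$

This is also a question of convex geometry, because $\P(|X|\le t)$ is the volume of the part of $[-\frac12,\frac12]^n$ lying in the central slab of width $t$ orthogonal to $a$. The limit $t\to0$ is Ball's theorem \cite{Ball} that hyperplane sections of the unit cube have volume at most $\sqrt2$; see \cite{CNT} for its stability and \cite{TT} for a recent short proof. The problem of extremal slabs of a given width goes back to V. Milman. Barthe and Koldobsky \cite{BK} found the slabs of \emph{minimal} volume for $t\le3/4$. He, Tkocz and Wyczesany \cite{HTW} found the best constant in a Gaussian \emph{upper} bound for $\P(|X|\ge t)$. Slabs of \emph{maximal} volume were analysed in dimensions two and three by K\"onig and Koldobsky \cite{KoKo}, and low dimensions are studied algebraically and numerically in \cite{BDLM}. We refer to the survey \cite{NT} for more background.

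The function $A$ turns out to have two phase transitions. Ball's direction $(1,1,0,\dots,0)/\sqrt2$ is optimal for widths up to $0.0715\ldots$. The Gaussian limit is then extremal, up to the width $0.8441\ldots$. For widths between this value and $1$, two coordinates are again optimal, but with unequal weights that depend on the width. In all sufficiently large dimensions we also solve the problem with the dimension fixed.

In Section 2 we state the results and reduce the formula for $A$ to an inequality for central sections of the cube. Section 3 treats sums with small weights. Section 4 gives lower bounds for the expected excess of a sum over a level. Section 5 proves the inequality for sections, and Section 6 deals with a fixed large dimension.

The use of the Fourier transform with weights $a_k^2$ follows Ball \cite{Ball}. Separating the two largest weights near his extremizer is in the spirit of \cite{CNT}. The relation between slabs and sections in one more dimension is essentially in \cite{KoKo}. We use the theorem of \cite{HTW}, stated in (\ref{htw}) below. Every numerical value in the proofs comes from evaluating elementary functions and the normal distribution function at a stated point.

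\section{The anti-concentration function}

Throughout, $Z$ is a standard normal variable, independent of the $U_k$, with density $\varphi$ and distribution function $\Phi$, and $Q=1-\Phi$. By symmetry we take all weights non-negative.

\subsection{Main results}

\begin{thm}\label{main}
We have
$$
A(y)=\left\{\begin{array}{cl}
\left(1-\frac{y}{\sqrt6}\right)^2,&{\rm if}\ 0<y\le y_1,\\[3pt]
2\Phi(-y),&{\rm if}\ y_1\le y\le y_2,\\[3pt]
\frac12-\frac{y^2}{6},&{\rm if}\ y_2\le y\le\sqrt3,\\[3pt]
0,&{\rm if}\ y\ge\sqrt3,
\end{array}\right.
$$
where $y_1=0.12389\ldots$ is the unique point of $(0,1)$ at which the first two expressions agree, and $y_2=1.46208\ldots$ is the unique point of $(\sqrt{3/2},\sqrt3)$ at which the second and third agree. The infimum is attained with $n=2$ and $a_1=a_2$ if $y\le y_1$, and with $n=2$ and $a_1+a_2=\sqrt3/y$ if $y_2\le y\le\sqrt3$. It is not attained if $y_1<y<y_2$.
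\end{thm}

Since $\Var(X)=1/3$, it is convenient to use the width $t=y/\sqrt3$. Put
$$
T_G(t)=2Q(\sqrt3\,t),\qquad
T_2(t)=\left\{\begin{array}{cl}(1-t/\sqrt2)^2,&{\rm if}\ 0<t\le1/\sqrt2,\\ (1-t^2)_+/2,&{\rm if}\ t\ge1/\sqrt2.\end{array}\right.
$$

\begin{thm}\label{fixed}
There is an absolute constant $n_0$ such that for all $n\ge n_0$ and all $t>0$,
$$
\min_{a_1^2+\dots+a_n^2=1}\P\left(\Big|\sum_{k=1}^na_kU_k\Big|\ge t\right)
=\min\left\{T_2(t),\ \P\left(\frac{|U_1+\dots+U_n|}{\sqrt n}\ge t\right)\right\}.
$$
If $\sqrt3\,t\notin(y_1,y_2)$, the left side equals $T_2(t)$ for every $n\ge2$.
\end{thm}

\begin{cor}\label{dens}
Let $Y_1,\dots,Y_n$ be independent random variables with densities bounded by $M_1,\dots,M_n$. Then for every $l>0$,
$$
\sup_{x\in\mathbb R}\P\left(x\le\sum_{k=1}^nY_k\le x+l\right)\le1-A\left(\frac{\sqrt3\,l}{(\sum_kM_k^{-2})^{1/2}}\right).
$$
This is the best bound depending only on $l$ and $\sum_kM_k^{-2}$.
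\end{cor}

\pf Rogozin's theorem \cite{Rog} (see also \cite{JL}) says that, among sums of independent variables with prescribed bounds on their densities, the maximum of the density is largest when the summands are uniform and attain these bounds. Apply it to $\sum Y_k+\frac l2U$. It shows that the left side is at most $\P(|\sum U_k/M_k|\le l)$, with equality for $Y_k=U_k/(2M_k)$. Now use Theorem \ref{main}.\eop

The theorems of Rogozin and Ball give the bound $\sqrt2\,l\,(\sum M_k^{-2})^{-1/2}$ (cf.\ \cite{RV}). This is the tangent at $l=0$ of the bound in Corollary \ref{dens}.

\subsection{Sums of two terms}

The planar case is known \cite{BK,KoKo}. We include its short proof.

\begin{lem}\label{two}
The minimum of $\P(|a_1U_1+a_2U_2|\ge t)$ over $a_1^2+a_2^2=1$ is $T_2(t)$. For $t\le1$ it is attained when $a_1+a_2=\min\{\sqrt2,1/t\}$.
\end{lem}

\pf We may assume that $t<1$ and $a_1\ge a_2$. As long as $a_1-a_2\ge t$, the probability is $1-t/a_1$, which decreases as $a_2$ grows. When $a_1-a_2\le t$, it equals $(s-t)^2/(2(s^2-1))$ with $s=a_1+a_2$. The derivative in $s$ has the sign of $st-1$. Finally, $s=\min\{\sqrt2,1/t\}$ does satisfy $a_1-a_2=\sqrt{2-s^2}\le t$.\eop

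\subsection{A symmetric form of the problem}

Let $c=(c_1,\dots,c_m)$, $m\ge2$, be a unit vector with positive coordinates. Let $I(c)$ be twice the density of $\sum c_kU_k$ at $0$, which is the volume of the central section of the unit cube orthogonal to $c$. Conditioning shows that for \emph{every} $j$,
\begin{align}\label{sym}
I(c)=\frac1{c_j}\,\P\left(\Big|\sum_{k\ne j}c_kU_k\Big|\le c_j\right).
\end{align}
Thus the width can be exchanged with any one of the weights. For $0<x<1$ put
$$
\tau(x)=\frac{x}{\sqrt{1-x^2}},\qquad F(x)=\frac{1-T_G(\tau(x))}{x},\qquad H(x)=\frac{1-T_2(\tau(x))}{x}.
$$
On $(0,1/\sqrt3]$, $[1/\sqrt3,1/\sqrt2]$ and $[1/\sqrt2,1)$ respectively, $H(x)$ equals
$$
\frac{\sqrt{2-2x^2}-x/2}{1-x^2},\qquad\frac1{2x(1-x^2)},\qquad\frac1x .
$$

\begin{lem}\label{FH}
The function $F$ is strictly decreasing. The function $H$ decreases on $(0,1/\sqrt3]$ from $H(0+)=\sqrt2$, and increases on $[1/\sqrt3,1/\sqrt2]$. The points $y_1,y_2$ are well defined, and the expression in Theorem \ref{main} equals $\min\{T_G(t),T_2(t)\}$ at $t=y/\sqrt3$. Moreover, $T_G(t)<T_2(t)$ for $y_1<y<y_2$.
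\end{lem}

\pf Write $t=\tau(x)$ and $V=1-T_G$. Then $F'$ has the sign of $(t+t^3)V'(t)-V(t)$. This is negative, because $\Phi(y)-\frac12=\varphi(y)(y+\frac{y^3}{3}+\frac{y^5}{15}+\cdots)$. For $x\le1/\sqrt3$ we have $H=\sqrt{1+t^2}\,(\sqrt2-t/2)$, whose derivative has the sign of $-(t-1/\sqrt2)^2$. The monotonicity on $[1/\sqrt3,1/\sqrt2]$ is clear.

Hence $F-H$ has at most one zero in $[1/\sqrt3,1/\sqrt2]$. It has one, say $\xi$, since $T_G-T_2$ is negative at $0.84413$ and positive at $0.84414$. Clearly $F<H$ on $(\xi,1)$. Since $H(1/2)<1.3<H(\xi)$, we have $F>H$ on $[1/2,\xi)$. Finally, $V(t)/t-(\sqrt2-t/2)$ is concave on $(0,1/\sqrt3]$, as $V'$ is concave there. It is negative at $0+$ and positive at $1/\sqrt3=\tau(1/2)$, so it has exactly one zero in this interval.\eop

We keep the notation $\xi$, and put $\theta=\tau(\xi)=y_2/\sqrt3$ and $\eta=F(\xi)=H(\xi)$. Then
$$
0.84413<\theta<0.84414,\qquad\xi=0.6450\ldots,\qquad\eta=1.3274\ldots,\qquad F(0.41)>1.375 .
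$$
The core of the paper is the following refinement of Ball's inequality.

\begin{thm}\label{sec}
For every $\epsilon>0$ there is $\delta>0$ such that every unit vector $c$ with $c_1\ge c_2\ge\dots\ge c_m>0$ and $c_2\ge\epsilon$ satisfies
\begin{align}\label{goal}
I(c)\le\max\{F(c_j)-\delta,\ H(c_j)\},\qquad j=1,\dots,m.
\end{align}
\end{thm}

\noindent{\bf Proof of Theorem \ref{main} from Theorem \ref{sec}.}\ Let $X\in\mathcal U$ have positive weights $a_k$, and let $t>0$. Apply (\ref{sym}) and (\ref{goal}) to the decreasing rearrangement of $(t,a_1,\dots,a_n)/\sqrt{1+t^2}$ and to its coordinate $x=t/\sqrt{1+t^2}$. This gives
\begin{align}\label{stable}
\P(|X|\ge t)\ge\min\{T_G(t)+x\delta,\ T_2(t)\}.
\end{align}
The value $T_2(t)$ is attained by Lemma \ref{two}, and $T_G(t)$ is approached by the central limit theorem. Lemma \ref{FH} finishes the proof.\eop

\section{Sums with small weights}

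In this section $X\in\mathcal U$ has positive weights, and $a=\max_ka_k\le1/\sqrt3$. Put $p=\sum a_k^4$, so that $a^4\le p\le a^2$. With $\sinc x=\frac{\sin x}{x}$, define
$$
\psi(s)=\prod_k\sinc(a_ks),\quad\Delta(s)=e^{-s^2/6}-\psi(s),\quad g(s)=s^4e^{-s^2/7},\quad\mathcal E(\nu)=0.71\,\nu e^{-3\nu/2}.
$$
Let $r(s)=\Delta(s)/g(s)$ for $s\le\pi/a$, and $r(s)=e^{-s^2/6}/g(s)$ for $s\ge\pi/a$. Then $r$ is continuous, and
\begin{align}\label{split}
\Delta=rg-\psi\,{\bf 1}_{(\pi/a,\infty)}.
\end{align}

\subsection{The characteristic function}

\begin{lem}\label{four}
{\rm (i)} The function $r$ is positive and decreasing, $r(0+)=p/180$, and
$$
r(s)\ge\frac{p\,e^{-s^2/42}}{180+ps^4},\qquad0<s\le\pi/a.
$$
{\rm (ii)} We have $\int_{\pi/a}^\infty|\psi(s)|\frac{ds}s\le p\,\mathcal E(a^{-2})$. If $a\le1/2$, then also $\int_{\pi/a}^\infty|\psi(s)|ds\le0.017$.
\end{lem}

\pf (i) Let $\omega(x)=e^{x^2/6}\sinc x$. By the product formula for the sine, $\log\omega(x)=-x^4/180-\cdots$ has no positive Taylor coefficient. So $\omega$ decreases on $[0,\pi]$, and $0\le\omega(x)\le e^{-x^4/180}$ there. Differentiation gives
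$$
-\omega'(x)=\frac{x^3}{45}e^{x^2/6}B(x),\qquad B(x)=\frac{15}{x^5}\big((3-x^2)\sin x-3x\cos x\big)=\prod_{i\ge1}\Big(1-\frac{x^2}{j_i^2}\Big),
$$
where the $j_i$ are the positive zeros of the Bessel function of order $5/2$. The coefficient of $x^2$ shows that $\sum j_i^{-2}=1/14$. Hence $j_1>\pi$, and $e^{x^2/14}B(x)$ is positive and decreasing on $[0,\pi]$. Since $\pi^2<14$, the quotient
$$
\frac{(1-\omega(x))'}{(x^4e^{x^2/14})'}=\frac{e^{x^2/14}B(x)}{180}\cdot\frac{e^{x^2/42}}{1+x^2/28}
$$
decreases on $(0,\pi]$. By the monotone form of l'H\^opital's rule, so does $(1-\omega(x))/(x^4e^{x^2/14})$. For $s\le\pi/a$,
$$
r(s)=\frac{1-\prod_k\omega(a_ks)}{s^4e^{s^2/42}}=\sum_k\frac{1-\omega(a_ks)}{s^4e^{s^2/42}}\prod_{i<k}\omega(a_is).
$$
Every term decreases, because $a_k^2/14\le1/42$. For $s\ge\pi/a$ the monotonicity is obvious. The lower bound follows from $1-e^{-x}\ge x/(1+x)$ with $x=ps^4/180$.

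(ii) Put $\nu_k=a_k^{-2}$ and $\nu=a^{-2}\ge3$. The inequality of the means gives $|\psi(s)|\le\sum a_k^2|\sinc(a_ks)|^{\nu_k}$. If $a_ks\le\pi$, then $|\sinc(a_ks)|^{\nu_k}\le e^{-s^2/6}$. For $x\ge\pi$ we have $|\sinc x|\le e^{-3/2}$. Also,
$$
\int_\pi^\infty\frac{\sin^2x}{x^3}dx\le\frac1{4\pi^2},\qquad\int_\pi^\infty\frac{\sin^2x}{x^2}dx\le\frac1{2\pi},
$$
because $\int_\pi^\infty f(x)\cos2x\,dx\ge0$ for convex $f$ decreasing to $0$. Using $a^2\le p\nu$, we get
$$
\int_{\pi/a}^\infty|\psi|\frac{ds}{s}\le\frac{3a^2}{\pi^2}e^{-\pi^2\nu/6}+\frac{e^3}{4\pi^2}\sum_ka_k^4\nu_ke^{-3\nu_k/2}\le(0.2+0.51)\,p\,\nu e^{-3\nu/2}.
$$
For $a\le1/2$ the same argument gives $\int_{\pi/a}^\infty|\psi|\le\frac3{2\pi}e^{-2\pi^2/3}+e^{-3}/\pi<0.017$.\eop

Suppose that a kernel $h$ is non-negative on $(0,s_0)$ and non-positive on $(s_0,s_1)$. Then $h\cdot(r-r(s_0))\ge0$ on $(0,s_1)$, and $|r-r(s_0)|\le r(s_0)$ on $(s_1,\infty)$. So (\ref{split}) yields
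\begin{align}\label{kernel}
\int_0^\infty h\Delta\ \ge\ r(s_0)\left[\int_0^\infty hg-\int_{s_1}^\infty|h|g\right]-\int_{\pi/a}^\infty|h\psi|.
\end{align}
The integrals $\int hg$ below are obtained by differentiating $\int_0^\infty\cos(ts)e^{-s^2/7}ds=\frac12\sqrt{7\pi}\,e^{-7t^2/4}$.

\subsection{Tail probabilities}

\begin{pro}\label{tail}
There is a positive continuous function $\kappa$ on $(0,\theta]$ such that, whenever $a\le1/2$,
\begin{align}
\P(|X|\ge t)&\ge T_G(t)+a^4\kappa(t),&&a\le t\le\theta,\label{tail1}\\
\P(|X|\ge t)&\ge T_2(\theta)-0.6\,(t-\theta),&&t\ge\theta.\label{tail2}
\end{align}
\end{pro}

\pf By Fourier inversion, $\P(|X|\ge t)-T_G(t)=\frac2\pi\int_0^\infty h\Delta$ with $h(s)=\sin(ts)/s$. Let $a\le t\le\theta$, and use (\ref{kernel}) with $s_0=\pi/t\le\pi/a$ and $s_1=2\pi/t$. Since $\int_{s_1}^\infty|h|g\le\frac72(s_1^2+7)e^{-s_1^2/7}\le0.1\,t$, the bracket in (\ref{kernel}) is at least
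$$
M(t)=t\left[28.72\left(3-\tfrac72t^2\right)e^{-7t^2/4}-0.1\right]>0.
$$
By Lemma \ref{four}, $\P(|X|\ge t)-T_G(t)\ge p\,\kappa(t)$, where
$$
\kappa(t)=\frac2\pi\left[M(t)w(t)-\mathcal E(\max\{4,t^{-2}\})\right],\qquad w(t)=\frac{e^{-\pi^2/(42t^2)}}{180+\pi^4t^{-4}\min\{1/4,t^2\}}.
$$
We check that $\kappa>0$. On $[1/2,\theta]$ the function $M$ decreases, $w$ increases, and $\mathcal E(4)<0.0071$. This range is covered by
$$
M(0.7)w(0.5)>0.0074,\qquad M(\theta)w(0.7)>0.0075 .
$$
For $t\le1/2$ put $\mu=t^{-2}$. Then $M(t)w(t)\ge39\mu^{-1/2}e^{-\pi^2\mu/42}/(180+\pi^4\mu)$. The ratio of this bound to $\mathcal E(\mu)$ exceeds $1.8$ at $\mu=4$, and its logarithmic derivative is at least $1.26-2.5/\mu>0$. This proves (\ref{tail1}).

By (\ref{split}), $r\le1/720$ and $\int_0^\infty g<86.2$, the density of $|X|$ at a point $t\ge\theta$ is at most
$$
2\sqrt3\,\varphi(y_2)+\frac2\pi\int_0^\infty|\Delta|\le0.475+\frac2\pi\left(\frac{86.2}{720}+0.017\right)<0.6 .
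$$
Together with (\ref{tail1}) at $t=\theta$, this gives (\ref{tail2}).\eop

\subsection{Expected excess}

Write
$$
L(x)=\E(Z-x)_+=\varphi(x)-xQ(x),\qquad K(x)=\E(Z-x)_+^2=(1+x^2)Q(x)-x\varphi(x).
$$

\begin{pro}\label{smallJ}
Let $J(z)=\E(\sqrt3X-z)_+$. If $0<z\le0.8$ and $a\le\frac{5z}{4\sqrt3}$, then $J(z)\ge L(z)$. If $a\le1/\sqrt3$, then $J(1)\ge L(1)-0.002$.
\end{pro}

\pf From $|x|=\frac2\pi\int_0^\infty(1-\cos xs)s^{-2}ds$ we get $J(z)-L(z)=\frac{\sqrt3}{\pi}\int_0^\infty h\Delta$, where $h(s)=s^{-2}\cos(zs/\sqrt3)$. Use (\ref{kernel}) with $s_0=\sqrt3\pi/(2z)\le\pi/a$ and $s_1=3s_0$. The bracket is at least
$$
\tfrac74\sqrt{7\pi}\left(1-\tfrac76z^2\right)e^{-7z^2/12}-\int_{s_1}^\infty s^2e^{-s^2/7}ds .
$$
This exceeds $1.43$ for $z\le0.8$, and exceeds $-0.77$ for $z=1$. The last integral in (\ref{kernel}) is at most $\frac a\pi p\,\mathcal E(a^{-2})$.

For $z\le0.8$ put $\mu=48/(25z^2)\ge3$. Then $p\le a^2\le1/\mu$ and $s_0=5\pi\sqrt\mu/8$, so
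$$
\frac1p\int_0^\infty h\Delta\ge\frac{1.43\,e^{-0.092\mu}}{180+15\mu}-\frac{0.71}{\pi}\sqrt\mu\,e^{-3\mu/2}.
$$
At $\mu=3$ the first term exceeds $0.0048$ and the second is below $0.0044$. The ratio of the first to the second increases with $\mu$, which proves the first claim. For $z=1$, the bounds $r\le p/180$ and $p\le1/3$ give $J(1)-L(1)\ge-\frac{1}{\sqrt3\pi}(\frac{0.77}{180}+0.0044)>-0.002$.\eop

\section{Expected excess for arbitrary weights}

In this section $R=\sqrt3X$ with an arbitrary $X\in\mathcal U$, so that $\Var(R)=1$. Put $J(x)=\E(R-x)_+$ and $J_U(x)=\E(\sqrt3U-x)_+$. Thus $J_U(x)=(\sqrt3-x)_+^2/(4\sqrt3)$ for $x\ge0$. The density of $R$ is even and log-concave. By \cite[Theorem 1]{HTW},
\begin{align}\label{htw}
\P(R>x)\le1.346\,Q(x),\quad\text{and hence}\quad J(x)\le1.346\,L(x),\qquad x\ge0.
\end{align}

\subsection{Comparison with the Gaussian distribution}

We say that a function $f$ on $(0,\infty)$ has \emph{type $(+,-)$} if, for some $x_0>0$, it is non-negative before $x_0$ and non-positive after $x_0$. For such $f$,
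\begin{align}\label{cross}
\int_0^\infty f\lambda\ge\lambda(x_0)\int_0^\infty f\quad\text{if $\lambda$ is decreasing},
\end{align}
and the reverse inequality holds if $\lambda$ is increasing. The last assertion of the next lemma is known; see \cite{ENT} and \cite[Remark 1]{HTW}.

\begin{lem}\label{signs}
The odd function $D_1(x)=\P(\sqrt3U>x)-Q(x)$ and the even function $D_2=J_U-L$ have type $(+,-)$, each with a single zero in $(0,\infty)$. Moreover, $\E(R-x)_+^2\le K(x)$ for $x\ge0$.
\end{lem}

\pf The function $D_3(x)=\E(\sqrt3U-x)_+^2-K(x)$ is odd. We have $D_3'=-2D_2$ and $D_2'=-D_1$, and all three functions vanish at infinity. On $(0,\infty)$ the successive signs of $D_1'$ are $+,-,+$, and $D_1(0)=0$. This gives the claim for $D_1$. Hence $D_2$ decreases and then increases to $0$. Since $\int_0^\infty D_2=D_3(0)/2=0$, the claim for $D_2$ follows, and $D_3\le0$ on $[0,\infty)$.

The convolution of an odd function that is non-positive on $[0,\infty)$ with a symmetric unimodal law is again non-positive on $[0,\infty)$. So $\E(R-x)_+^2$ does not decrease when the summands of $R$ are replaced, one at a time, by Gaussian variables of the same variance.\eop

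Let $a$ be the largest weight of $X$, and put $\alpha=\sqrt3a$ and $\bar a=\sqrt{1-a^2}$. Then $R$ has the law of $\alpha U+\bar aR'$ with $R'\in\sqrt3\,\mathcal U$ independent of $U$, and
$$
4\alpha J(z)=\E(\bar aR'+\alpha-z)_+^2-\E(\bar aR'-\alpha-z)_+^2 .
$$
Put $J_a(z)=\E(\alpha U+\bar aZ-z)_+$. Lemma \ref{signs} and the symmetry of $R'$ give
\begin{align}
4\alpha J(z)&\ge4\alpha J_a(z)=(\alpha-z)^2+\bar a^2-\bar a^2K\Big(\frac{\alpha-z}{\bar a}\Big)-\bar a^2K\Big(\frac{\alpha+z}{\bar a}\Big),\quad0\le z\le\alpha,\label{red1}\\
4\alpha J(z)&\le\bar a^2K\Big(\frac{z-\alpha}{\bar a}\Big),\quad z\ge\alpha.\label{red2}
\end{align}
For $a=1$ the terms containing $K$ are read as $0$.

\begin{pro}\label{JL}
For $0\le z\le0.8$ we have $J(z)\ge L(z)$.
\end{pro}

\pf If $\alpha\le z$, use Proposition \ref{smallJ}. Otherwise, by (\ref{red1}), it is enough to show that $J_a(z)\ge L(z)$. For $a<1$, the difference $J_a(z)-L(z)$ is a positive multiple of
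$$
\int_0^\infty D_2(x/a)\,e^{-x^2/(2\bar a^2)}\cosh(zx/\bar a^2)\,dx .
$$
The ratio $\cosh(zx/\bar a^2)/\cosh(0.8x/\bar a^2)$ decreases in $x$. So, by (\ref{cross}), we need only consider $z=0.8$. The same reduction holds for $a=1$ by Lemma \ref{signs}.

For $a\le1/\sqrt3$, the inequality $J_a(0.8)\ge L(0.8)$ follows from Proposition \ref{smallJ} and the central limit theorem. For $a\ge1/\sqrt3$, put
$$
\Theta(a)=4\alpha\big(J_a(0.8)-L(0.8)\big)=2a^2-\sqrt3\,(1.6+4L(0.8))\,a+1.64-k_-(a)-k_+(a),
$$
where $k_\pm=\bar a^2K(w_\pm)$ and $w_\pm=(\alpha\pm0.8)/\bar a>0$. We have
$$
k_\pm''=4Q(w_\pm)+\frac{4\sqrt3a}{\bar a}\varphi(w_\pm)+\frac{2a^2}{\bar a^2}w_\pm\varphi(w_\pm)\ge0,
$$
so $\Theta''\le4$. On an interval of length $l$, therefore, $\Theta$ is at least its smaller endpoint value minus $l^2/2$. The following values now show that $\Theta>0$ on $[1/\sqrt3,1]$.
\begin{center}
\begin{tabular}{c|cccccc}
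$a$&$1/\sqrt3$&$0.63$&$0.70$&$0.78$&$0.88$&$1$\\ \hline
$\Theta(a)>$&$0.0020$&$0.0029$&$0.0047$&$0.0073$&$0.0123$&$0.0358$
\end{tabular}
\end{center}
\eop

\subsection{Comparison with the uniform distribution}

\begin{pro}\label{JU}
If $z\ge1$ and $\zeta\ge\max\{z,2.8\}$, then $J(z)-J(\zeta)\ge J_U(z)$.
\end{pro}

\pf We may assume that $z\le\sqrt3$ and $\zeta=2.8$. The function $\P(R>x)-\P(\sqrt3U>x)$ vanishes at $0$, is convex on $[0,\sqrt3]$, and is non-negative afterwards. So its integral over $[z,2.8]$, which is $J(z)-J(2.8)-J_U(z)$, first increases and then decreases to $0$ as $z$ runs through $[0,2.8]$. Hence it suffices to treat $z=1$, where $J_U(1)=0.077350\ldots$.

If $a\le1/\sqrt3$, Proposition \ref{smallJ} and (\ref{htw}) give $J(1)-J(2.8)>0.0833-0.002-0.0011>J_U(1)$. The case $a=1$ is trivial. For $1/\sqrt3<a<1$, by (\ref{red1}) and (\ref{red2}), we have to show that
\begin{align}\label{threeK}
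K(w)+K(w')+K(w'')\le\frac{2(1-a)^2}{\bar a^2},\qquad w=\frac{\alpha-1}{\bar a},\quad w'=\frac{\alpha+1}{\bar a},\quad w''=\frac{2.8-\alpha}{\bar a}.
\end{align}
Write $a=\tanh s$ and $1/\sqrt3=\tanh s_*$. The right side of the inequality is $(4-2\sqrt3)e^{-2(s-s_*)}$, and
$$
w=\sqrt2\sinh(s-s_*),\qquad w'-w\ge2,\qquad w''-w=3.8\cosh s-2\sqrt3\sinh s\ge\sqrt{2.44}>1.5 .
$$
The function $K$ is decreasing and log-concave, with $K(0)=1/2$ and $(\log K)'(0)=-4\varphi(0)<-\sqrt2$. Thus $K(w)\le\frac12e^{-2(s-s_*)}$, and $K(w+x)\le2K(x)K(w)$ for $x\ge0$. Since $\frac12+K(2)+K(1.5)<0.53<4-2\sqrt3$, inequality (\ref{threeK}) follows.\eop

\subsection{The bound at the second transition}

The bound needed at the width $\theta$ is expressed by the convex function
$$
\ell(z)=\tfrac12\left(\theta\sqrt{z^2+3-3\theta^2}-z\right).
$$

\begin{pro}\label{key}
For $0\le z\le0.8$ we have
\begin{align}\label{keyG}
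L(z)-1.346\,L(2.688)\ge\ell(z)+10^{-5}.
\end{align}
For $0\le z\le1$ and $\zeta\ge\max\{2.688,z+2\}$ we have $J(z)-J(\zeta)\ge\ell(z)+10^{-5}$.
\end{pro}

\pf Let $s=z^2\le0.64$. Integrating $e^{-x^2/2}\ge1-x^2/2$ twice gives $2L(z)+z\ge\sqrt{2/\pi}\,(1+\frac s2-\frac{s^2}{24})$. Expanding the square and using $s^3\le0.64s^2$, we find
$$
\left(\sqrt{\tfrac2\pi}\Big(1+\frac s2-\frac{s^2}{24}\Big)-0.003\right)^2-\theta^2(s+3-3\theta^2)\ge0.01736-0.07837s+0.0893s^2 .
$$
This quadratic has negative discriminant, so $L(z)\ge\ell(z)+0.0015$. As $1.346\,L(2.688)<0.00149$, we obtain (\ref{keyG}). With Proposition \ref{JL} and (\ref{htw}), this proves the second claim for $z\le0.8$.

Let $0.8\le z\le1$, so that $\zeta\ge2.8$. The function $J(z)-J(2.8)=\int_z^{2.8}\P(R>x)dx$ is log-concave. At $z=0.8$ it is at least $L(0.8)-1.346\,L(2.8)>0.11918$. At $z=1$ it is at least $0.07735$, by Proposition \ref{JU}. Therefore it is at least $0.07735\,e^{2.16(1-z)}$ on $[0.8,1]$. The function $\gamma(z)=0.07735\,e^{2.16(1-z)}-\ell(z)$ is convex on this interval, because $\ell''<0.2$ there. Since $\gamma(0.9)>0.00018$ and $|\gamma'(0.9)|<0.0012$, we conclude that $\gamma>10^{-5}$.\eop

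\section{Central sections with a prescribed coordinate}

We now prove Theorem \ref{sec}. The number $\delta>0$ may be decreased finitely many times, and depends only on $\epsilon$. If $m\le3$, then $I(c)\le H(c_j)$ by (\ref{sym}) and Lemma \ref{two}. So let $m\ge4$, and put
$$
b=\sqrt{1-c_1^2-c_2^2},\quad\sigma=\frac b{\sqrt3},\quad R=\frac1\sigma\sum_{k\ge3}c_kU_k,\quad u=\frac{c_2}\sigma,\quad z=\frac{c_1-c_2}{\sigma},\quad\zeta=z+2u .
$$
Let $J$ be the function associated with $R$ in Section 4. Taking $j=1$ in (\ref{sym}) and integrating over $U_2$, we get
\begin{align}\label{star}
u\,\big(1-c_1I(c)\big)=J(z)-J(\zeta).
\end{align}
We record three observations.

First, the variable $X=\sum_{k\ge2}c_kU_k/\sqrt{1-c_1^2}$ belongs to $\mathcal U$, and $c_1I(c)=\P(|X|\le\tau(c_1))$. Its largest weight $a$ satisfies
$$
\epsilon\le a=\frac{u}{\sqrt{u^2+3}}\le\frac{u+z}{\sqrt{u^2+3}}=\tau(c_1).
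$$
Thus Proposition \ref{tail} applies to $X$ when $u\le1$.

Second, (\ref{star}) also holds for the vector $(c_1,c_2,b)$, with $J_U$ in place of $J$. So Proposition \ref{JU} and the case $m=3$ give
\begin{align}\label{three}
I(c)\le I(c_1,c_2,b)\le\min\{H(c_1),H(c_2),H(b)\}\qquad\text{if }z\ge1\text{ and }\zeta\ge2.8 .
\end{align}

Third, for $0<t<1$, $x>0$ and real $w$,
\begin{align}\label{alg}
t\sqrt{x^2+3}=x+w\quad\Longrightarrow\quad(1-t^2)x+w=t\sqrt{w^2+3-3t^2}.
\end{align}
Indeed, both sides of the conclusion are positive and have the same square. For $|w|\le1$ the right side decreases in $t\in[\theta,1]$, because $\theta^2>2/3$.

\subsection{The case $c_1\le\xi$}

As $F$ decreases, it suffices to prove that $I(c)\le F(c_1)-\delta$. Here $\epsilon\le\tau(c_1)\le\theta$, so for $u\le1$ this follows from (\ref{tail1}).

Let $u\ge1$, and put $v=u+z$ and $v_1=\theta\sqrt{u^2+3}$. Then $u\le v\le v_1$. Hence $u\le u_1$, where $u_1=2.72\ldots$ solves $u_1=\theta\sqrt{u_1^2+3}$. Also $z\le v_1-u\le2\theta-1<0.8$. By (\ref{star}), Proposition \ref{JL} and (\ref{htw}),
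$$
uc_1\big(F(c_1)-I(c)\big)\ge N_u(v):=L(v-u)-1.346\,L(v+u)-2u\,Q\Big(\frac{\sqrt3\,v}{\sqrt{u^2+3}}\Big).
$$
By compactness, it is enough to show that $N_u(v)>0$ whenever $1\le u\le u_1$ and $u\le v\le v_1$.

\medskip\noindent{\it Step 1: reduction to the endpoints.} Since $L(v-u)-L(v+u)=2u\P(uU+Z>v)$, we have $N_u(v)/\varphi(v)=f_1(v)-f_2(v)$, where
$$
f_1(v)=4u\int_0^\infty D_1\Big(\frac{\sqrt3x}u\Big)e^{-x^2/2}\sinh(vx)\,dx,\qquad f_2(v)=0.346\int_u^\infty(x-u)e^{-x^2/2-vx}dx .
$$
The function $f_2$ is decreasing and convex. Suppose that $f_1'(v_0)\le0$ for some $v_0\ge0$. For $v\ge v_0$, both $\cosh(vx)/\cosh(v_0x)$ and $x\sinh(vx)/\cosh(v_0x)$ increase in $x$. By Lemma \ref{signs} and the reverse form of (\ref{cross}), we get $f_1'(v)\le0$ and $f_1''(v)\le0$. So $f_1-f_2$ increases up to some point and is concave from there on. Its minimum on $[u,v_1]$ is therefore attained at an endpoint.

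\medskip\noindent{\it Step 2: the endpoint $v=v_1$.} The last term of $N_u(v_1)$ is $uT_G(\theta)=u(1-\theta^2)/2$, which equals $\ell(v_1-u)$ by (\ref{alg}). Since $v_1+u\ge2\theta+1>2.688$, inequality (\ref{keyG}) gives $N_u(v_1)>0$.

\medskip\noindent{\it Step 3: the endpoint $v=u$.} Put $f(u)=N_u(u)=\varphi(0)-1.346\,L(2u)-2uQ(y)$, where $y=\sqrt3u/\sqrt{u^2+3}$. With $\lambda=3/(u^2+3)$ we have
$$
f''(u)\le-(2uQ(y))''=2\varphi(y)\lambda^{3/2}(3\lambda^2-1).
$$
This is at most $1/4$ for $u\ge1$, and it is negative for $u\ge1.5$. Now
$$
f(1)>0.0010>\frac{0.15^2}{32},\qquad f(1.15)>0.0052>\frac{0.35^2}{32},\qquad f(1.5)>0.013,
$$
so $f>0$ on $[1,1.5]$. On $[1.5,u_1]$ the function $f$ is concave, and $f(u_1)>0$ by Step 2. This completes the case $c_1\le\xi$.

\subsection{The case $c_j\ge\xi$}

We show that $I(c)\le H(c_j)$ whenever $c_j\ge\xi$. Since $3\xi^2>1$, we have $j\le2$. If $c_j\ge1/\sqrt2$, the claim is immediate from (\ref{sym}). So let $t=\tau(c_j)\in[\theta,1)$.

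If $u\le1$, then $c_2\le1/2$ and $j=1$. In this case (\ref{tail2}) gives $\P(|X|\ge t)\ge T_2(t)$, because $T_2'\le-\theta<-0.6$ on $[\theta,1)$.

Let $u\ge1$. Since $c_1\ge\xi$, we have $u+z\ge\theta\sqrt{u^2+3}\ge2\theta$. Therefore
\begin{align}\label{zeta}
u(u+z)\ge2\theta\quad\text{and}\quad\zeta\ge\max\{2.688,z+2\}\qquad\text{whenever }c_1\ge\xi,\ u\ge1.
\end{align}
For $z\ge1$ we apply (\ref{three}). For $z\le1$ we note that $u(1-c_1H(c_j))$ equals $uT_2(t)$ if $j=1$, and $(u+z)T_2(t)-z$ if $j=2$. Apply (\ref{alg}) with $(x,w)=(u,z)$ in the first case and with $(x,w)=(u+z,-z)$ in the second. In both cases,
\begin{align}\label{edge}
u\big(1-c_1H(c_j)\big)=\tfrac12\left(t\sqrt{z^2+3-3t^2}-z\right)\le\ell(z).
\end{align}
Proposition \ref{key} and (\ref{star}) now give $I(c)\le H(c_j)$.

\subsection{The case $c_2\le\xi\le c_1$, $j\ge2$}

Suppose first that $u\le1$. Then $c_j\le\frac12\sqrt{1-\xi^2}<0.41$, so $F(c_j)>1.375$. With $t=\tau(c_1)\ge\theta$, inequality (\ref{tail2}) gives
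$$
I(c)\le\min\{1,\,0.35+0.6t\}\sqrt{1+t^{-2}} .
$$
The right side is convex on $[\theta,13/12]$ and decreasing afterwards. At $\theta$ and at $13/12$ it is below $1.361$. So (\ref{goal}) holds.

Suppose next that $u\ge1$ and $z\ge1$. Then $I(c)\le H(c_2)$ by (\ref{three}). By Lemma \ref{FH}, this proves (\ref{goal}) if $j=2$ or $c_2\le1/\sqrt3$. Otherwise $c_j\le b<0.51$ and $H(c_2)\le\eta<F(0.51)$, so (\ref{goal}) holds again.

It remains to consider $u\ge1$ and $z\le1$. We claim that
\begin{align}\label{claim}
u(1-\eta c_1)\le\ell(z).
\end{align}
Granting this, (\ref{star}), (\ref{zeta}) and Proposition \ref{key} give $uc_1(\eta-I(c))\ge10^{-5}$. Here $u$ is bounded by an absolute constant, since $c_2\le\xi$ and $z\le1$ imply $u\le\theta\sqrt{(u+1)^2+3}$. Hence $I(c)\le\eta-\delta\le F(c_j)-\delta$.

To prove (\ref{claim}), fix $z$, and put $q=u(u+z)$ and $k=z^2+3$. Regard $c_1=(u+z)/\sqrt{2q+k}$ and $c_2=u/\sqrt{2q+k}$ as functions of $u$. The left side of (\ref{claim}) is
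$$
G(q)=\frac{\sqrt{4q+z^2}-z}{2}-\frac{\eta q}{\sqrt{2q+k}},
$$
and $G'(q)$ has the sign of the cubic
$$
(2q+k)^3-\eta^2(4q+z^2)(q+k)^2 .
$$
As $\eta^2=1.762\ldots$, its coefficients have the signs $+,-,-,+$, so it has at most two positive roots. It is negative at $q=5/3$, because $\eta^2(\frac{20}3+z^2)(\frac{14}3+z^2)^2(\frac{19}3+z^2)^{-3}$ exceeds $1$ at $z=0$ and increases with $z$. Thus on $[5/3,\infty)$ the function $G$ first decreases and then increases.

By (\ref{zeta}), $q>5/3$ on the compact set $\{u\ge1:\ c_2\le\xi\le c_1\}$. It therefore suffices to prove (\ref{claim}) at the smallest and the largest point of this set. At these points $c_1=\xi$, or $c_2=\xi$, or $u=1$. In the first two cases (\ref{claim}) is an equality, by (\ref{edge}) with $t=\theta$. If $u=1$, then $z\ge z_0:=2\theta-1$, and the left side of (\ref{claim}) is
$$
1-\frac{\eta(1+z)}{\sqrt{4+(1+z)^2}} .
$$
This is a convex function of $z$ which equals $\ell(z_0)=0.1437\ldots$ at $z_0$ and is less than $0.062$ at $1$. Since $\ell'(z_0)>-1/4$, the tangent to $\ell$ at $z_0$ exceeds $0.065$ at $1$. So on $[z_0,1]$ the function lies below this tangent, and hence below $\ell$. This proves (\ref{claim}).

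\subsection{The case $c_2\ge\xi$, $j\ge3$}

Put $d=c_1-c_2$ and $\rho^2=b^2+d^2=1-2c_1c_2$. Then $c_j\le b\le\rho\le\sqrt{1-2\xi^2}<0.41$ and $\zeta>5$. If $z\ge1$, then $I(c)\le H(b)\le H(c_j)$ by (\ref{three}). So let $z\le1$, that is, $d^2\le b^2/3$. Since $\E|R-z|=2J(z)+z$, formula (\ref{star}) becomes
\begin{align}\label{ball}
(1-\rho^2)I(c)=\sqrt{2-2b^2-d^2}-\sigma\E|R-z|+2\sigma J(\zeta).
\end{align}

Suppose that $\rho\ge0.15$. We have $d\le\rho/2\le\sigma$. By symmetry and Proposition \ref{JL}, $\E|R-z|\ge\E|R|\ge2L(0)$. Together with (\ref{htw}), this gives
$$
(1-\rho^2)I(c)\le\sqrt{2-\tfrac74\rho^2}-0.3989\rho+10^{-6}\le1.374\,(1-\rho^2).
$$
The last inequality holds at $\rho=0.15$ and at $\rho=0.41$, and its left side minus its right side is convex between these points. Since $F(c_j)>1.375$, we obtain (\ref{goal}).

Suppose finally that $\rho\le0.15$. Let $\beta=b^2-c_3^2$, $W=\sum_{k\ge4}c_kU_k$ and $Y=W+d\varepsilon$, where $\varepsilon$ is an independent symmetric sign. Then $\sigma\E|R-z|=\E|c_3U_3+Y|$, and
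$$
v:=\E Y^2=\frac\beta3+d^2\le\frac{2b^2-c_3^2}3\le0.015,\qquad\E W^4\le\E Y^4\le3v^2 .
$$
The function $\E|c_3U+x|-c_3/2$ equals $x^2/(2c_3)$ for $|x|\le c_3$, and $|x|-c_3/2$ otherwise. In both cases it is at least $x^2/(2c_3+|x|)$. By the Cauchy--Schwarz inequality,
$$
\sigma\E|R-z|-\frac{c_3}2\ge\frac{v^2}{2c_3v+\E|Y|^3}\ge\frac{v}{2c_3+\sqrt{3v}}\ge\frac v{3b}\ge2.2\,v .
$$
Since $c_1+c_2-c_3>1$, we also have $2\sigma J(\zeta)\le\E(|W|-1)_+\le\E W^4\le0.05\,v$. By the concavity of the square root, (\ref{ball}) now gives
\begin{align*}
(1-\rho^2)I(c)&\le\sqrt{2-2c_3^2}-\frac{c_3}2-\frac{2\beta+d^2}{2\sqrt2}-2.15\Big(\frac\beta3+d^2\Big)\\
&\le(1-c_3^2)H(c_3)-\sqrt2\,(\beta+d^2)\ \le\ (1-\rho^2)H(c_3).
\end{align*}
Thus $I(c)\le H(c_3)\le H(c_j)$. The four subsections cover every $c$ and every $j$, so Theorem \ref{sec} is proved.\eop

\section{Slabs in a fixed large dimension}

Put $\Lambda=[y_1/\sqrt3,\theta]$, a compact subset of $(0,1)$.

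\begin{lem}\label{schur}
There is $\epsilon_0>0$ with the following property. If $t\in\Lambda$, and a unit vector $a\in[0,\epsilon_0]^n$ minimizes $\P(|\sum a_kU_k|\ge t)$ among the unit vectors of $\mathbb R^n$, then all the $a_k$ are equal.
\end{lem}

\pf Let $v_k=a_k^2$ and $\chi(x)=\sinc\sqrt x$. The probability equals
$$
P(v)=1-\frac2\pi\int_0^\infty\frac{\sin ts}{s}\prod_k\chi(v_ks^2)\,ds .
$$
The function $\chi$ is entire, and $\chi,\chi',\chi''$ are bounded on $[0,\infty)$. Hence
$$
\chi(x)\chi'(x')-\chi'(x)\chi(x')=(x-x')\,\Omega(x,x'),
$$
where $\Omega$ is bounded and continuous on $[0,\infty)^2$ and $\Omega(0,0)=\frac1{36}-\frac1{60}=\frac1{90}$. If all $v_k\le1/20$, then $|\sinc x|\le(1+x^2/3)^{-1/2}$ and Bernoulli's inequality give $\prod_{k\ne i,j}|\chi(v_ks^2)|\le(1+s^2/60)^{-9}$. So we may differentiate under the integral sign, one-sidedly if $v_j=0$. For $v_i>v_j$ we obtain
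$$
\frac{(\partial_i-\partial_j)P(v)}{v_i-v_j}=\frac2\pi\int_0^\infty s^3\sin(ts)\,\Omega(v_is^2,v_js^2)\prod_{k\ne i,j}\chi(v_ks^2)\,ds .
$$
Let $\max v_k\to0$. By dominated convergence, the right side tends to $\frac1{45\pi}\int_0^\infty s^3\sin(ts)e^{-s^2/6}ds$, uniformly in $t,n,i,j$. This limit is a positive multiple of $t(1-t^2)e^{-3t^2/2}$, so it is bounded away from $0$ on $\Lambda$. For small $\epsilon_0$, therefore, moving $v_i$ and $v_j$ towards each other strictly decreases $P$.\eop

\noindent{\bf Proof of Theorem \ref{fixed}.}\ If $\sqrt3\,t\notin(y_1,y_2)$, both assertions follow from Theorem \ref{main} and Lemma \ref{two}. Let $t\in\Lambda$. By Lemma \ref{two}, the left side of the asserted identity is at most the right side. Let $a$ be a minimizer, with value $P$. We may assume that $P<T_2(t)$.

Suppose that $\max a_k>\epsilon_0$. Then the second largest coordinate of $(t,a)/\sqrt{1+t^2}$ is at least $\min\{\epsilon_0,y_1/\sqrt3\}/\sqrt2$. So (\ref{stable}) gives $P\ge T_G(t)+\delta_0$ with an absolute constant $\delta_0>0$. On the other hand, by the central limit theorem there is $n_0$, independent of $t$, such that equal weights give a value below $T_G(t)+\delta_0$ for all $n\ge n_0$. For such $n$ this contradicts minimality. Hence $\max a_k\le\epsilon_0$, and the weights are equal by Lemma \ref{schur}.\eop

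\begin{rem}
{\rm We have not estimated $n_0$. For $y_1<\sqrt3\,t<y_2$ and $n<n_0$, our results give the strict lower bound $T_G(t)$, but they do not identify the minimum in dimension $n$.}
\end{rem}

\end{document}
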